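# SIMULTANEOUS SPARSE APPROXIMATION BEYOND THE SQUARE-ROOT BOTTLENECK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In simultaneous sparse approximation, several signals must be approximated with one set of $T$ atoms from a redundant dictionary. Worst-case guarantees based on the coherence $\mu$ of the dictionary have required $\mu T=O(1)$, just as for a single signal, unless the signals have rank comparable to $T$.

This paper determines how much more is possible. If any $r$ nonzero rows of the coefficient matrix are linearly independent, the correct condition is $\mu T=O(\sqrt r)$. In this range, a new greedy algorithm uses $(1+\varepsilon)T$ atoms to come within a factor of the optimal error that depends only on $\varepsilon$ and on the conditioning of those rows. Under a smaller constant in the condition, the factor becomes $1+\varepsilon$. Nothing is assumed to be random, and the optimal atoms may be arbitrarily ill conditioned. Conversely, under the Exponential Time Hypothesis, no polynomial-time algorithm achieves any finite factor with $O(T)$ atoms once $\mu T/\sqrt r$ is allowed to grow, however slowly.

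## 1. INTRODUCTION

Signals are vectors in $\mathbb C^d$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\sigma_i$ for the $i$-th largest singular value, which is zero beyond the rank. A *dictionary* is a $d\times N$ matrix $\Phi$ with unit-norm columns $\varphi_\omega$, $\omega\in\Omega$, called *atoms*. Its *coherence* is
$$\mu=\max_{\lambda\ne\omega}|\langle\varphi_\lambda,\varphi_\omega\rangle|.$$
For $J\subset\Omega$, the matrix $\Phi_J$ consists of the atoms indexed by $J$, and $Q_J$ projects onto the orthogonal complement of their span. For a subspace $U$, we define $Q_U$ likewise.

Let the $K$ input signals be the columns of a matrix $S$. The *simultaneous sparse approximation problem* is
$$\min_C\ \|S-\Phi C\|_{\rm F}\quad\text{over matrices $C$ with at most $T$ nonzero rows.}\tag{SSA}$$

Tropp, Gilbert and Strauss [1] proved that Simultaneous Orthogonal Matching Pursuit (S-OMP) solves (SSA) within a factor $O(\sqrt{KT})$ when $\mu T$ is at most a constant less than $1/2$. For one signal, Livshitz [2] obtained an absolute constant factor with $2T$ atoms when $\mu T\le1/20$. Since $\mu\gtrsim d^{-1/2}$ whenever $N\ge2d$, such hypotheses confine $T$ to $O(\sqrt d)$. This is the square-root bottleneck. The experiments in [1] succeed far beyond it and improve with more signals. We ask how much additional signals can help in the worst case.

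Later work gives partial answers. Random coefficients help when the optimal atoms are well conditioned [3, 4]. If $S$ is noiseless and has rank $T$, the MUSIC algorithm succeeds without incoherence [5]. At intermediate rank, uniqueness holds for $2T<1/\mu+\operatorname{rank}C$, an additive gain [6, 7], while S-OMP and mixed-norm minimization gain nothing in the worst case [7]. The results closest to ours are those of Lee, Bresler and Junge [8] and of Kim, Wang, Nguyen and Shim [9]. They assume, as we will, that any $r$ nonzero rows of $C$ are independent. They also need restricted isometry constants below one, which coherence ensures only when $\mu T\lesssim1$.

We prove that the gain is multiplicative, and we find its order. Normalize the nonzero rows of $C$. Let $a\le1\le b$ be the smallest and largest eigenvalues among all Gram matrices of at most $r$ of these rows, and put
$$\kappa_r(C)=b/a.$$
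This is a quantitative form of Kruskal rank; compare [10]. It is finite exactly when every set of at most $r$ nonzero rows is independent, and it ignores the sizes of the rows. Every matrix has $\kappa_1=1$.

**Theorem 1** *Let $0<\varepsilon\le1$, and assume that*
$$\mu T\le\varepsilon\sqrt r/48.$$
*For every input $S$, Algorithm 4 with $k=\lfloor r/4\rfloor+1$ returns an approximation $A$ that uses at most $(1+\varepsilon)T$ atoms and satisfies*
$$\|S-A\|_{\rm F}\le221\,\varepsilon^{-3/2}\,\kappa_r(C)\,\|S-\Phi C\|_{\rm F}$$
*for every $C$ with at most $T$ nonzero rows and $\kappa_r(C)<\infty$.*

With $r=1$ there is no hypothesis on the signals, and the factor depends on neither $K$ nor $T$. If all the nonzero rows are independent, we may take $r$ arbitrarily large, and there is no hypothesis on the dictionary. Between these extremes, almost every choice of coefficients allows $r=K$. Hence, whenever $\mu=O(d^{-1/2})$, exact representations can be found on every support of size up to order $\sqrt{Kd}$.

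The error can also be made nearly optimal.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1$, $\kappa\ge1$ and $r\le T$, and assume that $\mu T\le c\,\varepsilon^{7/2}\kappa^{-3}\sqrt r$. Then a variant of Algorithm 4 uses at most $(1+\varepsilon)T$ atoms and achieves*
$$\|S-A\|_{\rm F}\le(1+\varepsilon)\|S-\Phi C\|_{\rm F}$$
*for every $C$ with at most $T$ nonzero rows and $\kappa_r(C)\le\kappa$.*

Both algorithms are deterministic, and they use polynomially many arithmetic operations and singular value decompositions. We have not optimized the constants. The order $\sqrt r$, however, cannot be improved.

**Theorem 3** *Fix $g\ge1$ and a rational $\alpha\in[0,1)$. Consider instances with $T^\alpha/4<r\le T^\alpha$ in which $S=\Phi C$ for some $C$ with at most $T$ nonzero rows. The task is to find at most $gT$ atoms whose span contains the signals.*

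*(a) Let $f$ be any computable function tending to infinity. Under the Exponential Time Hypothesis, no polynomial-time algorithm solves all such instances with $\kappa_r(C)<\infty$ and $\mu T\le f(T)\sqrt r$.*

*(b) Let $\gamma>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm solves all such instances with $\kappa_r(C)\le2$ and $\mu T\le T^\gamma\sqrt r$.*

Section 2 describes the algorithm, and Section 3 proves Theorems 1 and 2. Section 4 constructs the instances behind Theorem 3.

## 2. THE ALGORITHM

When $\mu T$ is large, the atom best correlated with the residual may be the wrong one. Our algorithm instead lets the atoms accumulate credit over many iterations.

**Algorithm 4 (Cumulative Pursuit)**

INPUT:

- *A signal matrix $S$ and a sparsity level $T$*
- *A tolerance $\varepsilon$ and a positive integer $k$*

OUTPUT:

- *A set $J$ of at most $(1+\varepsilon)T$ indices*
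- *The approximation $A=S-Q_JS$*

PROCEDURE:

1. *Put $p=\lfloor(1+\varepsilon/2)T\rfloor$ and $m=\lfloor(1+\varepsilon)T\rfloor$. Start with $t=0$, $J_0=\emptyset$, and credits $y_\omega=0$.*
2. *Let $R_t=Q_{J_t}S$. Form $W_t$ from $R_t$ by replacing each singular value $\sigma_i$ with $\min\{\sigma_i,\sigma_k\}$. Give each atom the score $s_t(\omega)=\|W_t^*\varphi_\omega\|^2$.*
3. *Let $U_t$ be spanned by the atoms in $J_t$ and the leading $p-t$ left singular vectors of $R_t$. Extend $J_t$ to a candidate $J_t'$ by applying Lemma 5 to $U_t$, with $h=p-t$ and $n=m-t$.*
4. *If $t=p$ or all scores vanish, stop and return the candidate with the smallest error.*
5. *Raise each credit $y_\omega$ at speed $s_t(\omega)$ until some atom with positive score has credit one. Adjoin one such atom to $J_t$ to obtain $J_{t+1}$. Increase $t$ by one and go to Step 2.*

Singular vectors with singular value zero are always omitted. An atom in the span of $\Phi_{J_t}$ has score zero. Consequently the selected atoms are independent, and no credit ever exceeds one.

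Step 2 prevents a few directions from dominating the scores. It is a noise-tolerant version of the rank-aware scores in [7]. Step 5 borrows the primal–dual rule for vertex cover [11]; inverse scale space methods also accumulate correlations [12]. The subspace in Step 3 is of the kind used in augmented MUSIC [8, 13]. Those methods finish by taking the atoms closest to the subspace, but here such atoms could be nearly dependent. We use the following maximum-volume argument instead, in the tradition of [14, 15, 16].

**Lemma 5** *Let $U$ be a subspace of dimension at most $|J|+h$ that contains the independent atoms indexed by $J$, and let $n\ge h$. In polynomial time one can find $J'\supset J$ with $|J'|\le|J|+n$ and*
$$\|Q_{J'}\varphi_\omega\|\le\frac{2(n+1)}{n-h+1}\,\|Q_U\varphi_\omega\|\qquad\text{for every }\omega.$$

**Proof.** If an atom lies in $U$ but outside the span of $\Phi_J$, add it to $J$ and lower $h$ and $n$ by one. This only decreases the stated factor, so we may assume that no such atom exists.

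For each atom outside $U$, put $v_\omega=Q_J\varphi_\omega/\|Q_U\varphi_\omega\|$. Each $v_\omega$ is at distance one from the subspace $Q_JU$, whose dimension is at most $h$. If these vectors span at most $n$ dimensions, we adjoin the indices of a basis and are done.

Otherwise, choose $n$ of them successively, each as far as possible from the span of its predecessors. Let $d_1\ge\dots\ge d_n>0$ be these distances. Every $v_\omega$ has a component of size at most $d_i$ along the $i$-th Gram–Schmidt direction for $i<n$, and the remainder has norm at most $d_n$. Dividing these components by $d_1,\dots,d_n$ gives vectors of norm at most $\sqrt n$. By Hadamard's inequality, any $n$ of the $v_\omega$ therefore span a volume of at most $n^{n/2}\prod_i d_i$.

The chosen vectors span volume $\prod_i d_i$. Exchange one vector at a time, as long as an exchange more than doubles the volume. This ends after $O(n\log n)$ exchanges. Adjoin the resulting indices to $J$ to form $J'$.

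Suppose that $v_\omega$ has distance $D>0$ from the span of the final $n$ vectors. Let $G$ be the Gram matrix of all $n+1$ vectors. The entry $(G^{-1})_{ii}$ is the squared volume without vector $i$, divided by $\det G$. The entry for $v_\omega$ is $D^{-2}$, and every other diagonal entry is at most $4D^{-2}$.

All $n+1$ vectors lie at distance one from a subspace of dimension at most $h$. Hence the $n-h+1$ smallest eigenvalues of $G$ have sum at most $n+1$. By Cauchy–Schwarz,
$$\frac{(n-h+1)^2}{n+1}\le\operatorname{tr}G^{-1}\le\frac{4(n+1)}{D^2}.$$
Since $D=\|Q_{J'}\varphi_\omega\|/\|Q_U\varphi_\omega\|$, the lemma follows. □

## 3. PROOF OF CORRECTNESS

Fix a matrix $C$ whose nonzero rows $c_\omega$ are indexed by $\Lambda$, with $|\Lambda|\le T$. Let $C_I$ denote the submatrix of rows indexed by $I$. Put
$$E=S-\Phi C,\qquad\eta=\|E\|_{\rm F},\qquad\rho=3\mu T.$$

We first show that the pursuit makes few mistakes before the residual is close to a matrix of low rank. We then show that at most $r$ significant atoms remain at that point, and that Step 3 accounts for them.

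The dictionary enters through a familiar fact: an incoherent Gram matrix is close to the identity in Frobenius norm, so few of its eigenvalues are far from one (see, e.g., [17]). This property survives projection.

**Lemma 6** *Let $I$ and $J$ be disjoint, with $|I\cup J|\le3T$. Put $B=Q_J\Phi_I$, and let $P$ project onto the range of $B$. Then $\|B^*B-\mathrm{Id}\|_{\rm F}\le\rho$. For every matrix $Y$ with $d$ rows,*
$$\big|\,\|B^*Y\|_{\rm F}^2-\|PY\|_{\rm F}^2\,\big|\le\rho\,\|Y\|\,\|Y\|_{\rm F}.\tag1$$

**Proof.** The Gram matrix $G$ of $\Phi_{I\cup J}$ satisfies $\|G-\mathrm{Id}\|_{\rm F}\le\rho$. Because $B^*B\preceq\Phi_I^*\Phi_I$, the $i$-th largest eigenvalue of $B^*B$ is at most the $i$-th largest eigenvalue of $G$.

We can also write $Bx=\Phi_{I\cup J}(x,-\Phi_J^+\Phi_Ix)$, where $^+$ denotes the pseudoinverse. The map $x\mapsto(x,-\Phi_J^+\Phi_Ix)$ is linear and does not decrease norms. By the minimax principle, the $i$-th smallest eigenvalue of $B^*B$ is at least the $i$-th smallest eigenvalue of $G$. Summing the squared deviations above and below one separately proves the first claim.

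It follows that $\|BB^*-P\|_{\rm F}\le\rho$. Pair this matrix with $YY^*$ and use $\|YY^*\|_{\rm F}\le\|Y\|\|Y\|_{\rm F}$ to obtain (1). □

**Theorem 7** *Assume that $\rho\le\varepsilon\sqrt k/8$. Then Algorithm 4 reaches an iteration $t$ at which*
$$|J_t\cup\Lambda|\le p\qquad\text{and}\qquad\|W_t\|_{\rm F}^2\le8\eta^2/\varepsilon.\tag2$$

This theorem assumes nothing about the rows of $C$. For every dictionary and every input, it says that a suitable $k$ brings the residual within $\sqrt{8/\varepsilon}$ times the optimal error of a matrix of rank $O(\mu^2T^2/\varepsilon^2)$.

**Proof.** Let $t$ be the first iteration at which the second inequality holds, or the last iteration if there is none. Consider any $i\le t$ for which $w=\|W_i\|_{\rm F}$ satisfies $w^2>8\eta^2/\varepsilon$.

The top $k$ singular values of $W_i$ are equal, so $\|W_i\|\le w/\sqrt k$. With $Y=W_i$, the right side of (1) is therefore at most $\varepsilon w^2/8$. Note also that $Q_{J_i}W_i=W_i$. Taking $J=J_i$ and $I=(J_t\cup\Lambda)\setminus J_i$ gives
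$$\sum_{\omega\in J_t\cup\Lambda}s_i(\omega)\le(1+\varepsilon/8)\,w^2.\tag3$$

Next take $I=\Lambda\setminus J_i$. We have $R_i=BC_I+Q_{J_i}E$, and $W_i$ is $R_i$ multiplied on the right by a contraction. Thus $\|W_i-PW_i\|_{\rm F}\le\eta$, and (1) gives
$$\sum_{\omega\in\Lambda}s_i(\omega)\ge w^2-\eta^2-\varepsilon w^2/8\ge(1-\varepsilon/4)\,w^2.\tag4$$
Subtracting (4) from (3), we find that
$$\sum_{\omega\in J_t\setminus\Lambda}s_i(\omega)\le\frac{3\varepsilon}8w^2\le\frac\varepsilon2\sum_{\omega\in\Lambda}s_i(\omega).$$

This holds for every $i<t$, so the credits at the start of iteration $t$ obey the same inequality. Selected atoms have credit one, and no atom has more. Therefore
$$|J_t\setminus\Lambda|=\sum_{\omega\in J_t\setminus\Lambda}y_\omega\le\frac\varepsilon2\sum_{\omega\in\Lambda}y_\omega\le\frac{\varepsilon T}2,$$
which proves the first part of (2).

If the second part failed, (4) would hold for $i=t$, and some atom of $\Lambda\setminus J_t$ would have a positive score. The algorithm could then have stopped only because $t=p$. This gives $|J_t\cup\Lambda|>p$, a contradiction. □

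From now on, let $J=J_t$ satisfy (2), and assume that
$$\rho\le\varepsilon\sqrt k/8,\qquad4k-4\le r,\qquad b/a\le\kappa<\infty.\tag5$$
These conditions imply $k\le r$. Applying the definition of $a$ and $b$ in each coordinate shows that, for any $H\subset\Lambda$ with $|H|\le r$ and any column vectors $v_\omega$,
$$a\sum_H\|v_\omega\|^2\|c_\omega\|^2\le\Big\|\sum_Hv_\omega c_\omega\Big\|_{\rm F}^2\le b\sum_H\|v_\omega\|^2\|c_\omega\|^2.\tag6$$

**Lemma 8** *The set $\Lambda\setminus J$ can be partitioned into $H$ and $L$ so that $|H|\le4k-4$,*
$$\|C_L\|_{\rm F}^2\le\frac{64\eta^2}{a\varepsilon},\qquad\text{and}\qquad\|\Phi_LC_L+E\|_{\rm F}\le\zeta:=13\sqrt{\kappa/\varepsilon}\;\eta.$$

**Proof.** Put $I=\Lambda\setminus J$ and $B=Q_J\Phi_I$. By Lemma 6, at most $4\rho^2<k$ eigenvalues of $B^*B$ lie below $1/2$. Inverting $B$ on its remaining singular directions gives a matrix $B^-$ with
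$$\|B^-\|\le\sqrt2,\qquad\operatorname{rank}(\mathrm{Id}-B^-B)\le k-1.$$

The residual $R_t$ lies within Frobenius distance $\|W_t\|_{\rm F}$ of a matrix of rank at most $k-1$. Thus $BC_I=R_t-Q_JE$ lies within $4\eta/\sqrt\varepsilon$ of that matrix. Write $C_I=(\mathrm{Id}-B^-B)C_I+B^-BC_I$. This yields a space $V$ of row vectors, of dimension at most $u=2k-2$, such that
$$\sum_{\omega\in I}\operatorname{dist}(c_\omega,V)^2\le32\eta^2/\varepsilon.$$

Let $H$ contain the indices with $\operatorname{dist}(c_\omega,V)^2<\frac a2\|c_\omega\|^2$, and let $L$ contain the rest. The bound on $\|C_L\|_{\rm F}$ is immediate.

If $u=0$, then $H$ is empty. Suppose that $u>0$ and that $H$ contains $2u$ indices. Since $2u\le r$, their normalized rows form a matrix with $2u$ squared singular values of at least $a$. Its squared distance from every matrix of rank at most $u$ is at least $au$. Yet projecting its rows onto $V$ moves it by squared distance less than $au$. This contradiction shows that $|H|\le4k-4$.

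Finally, sort $L$ by decreasing row norm and cut it into consecutive blocks $L_0,L_1,\dots$ of size $r$, the last possibly shorter. Put $L'=L\setminus L_0$. By (6),
$$\|\Phi_{L_0}C_{L_0}\|_{\rm F}^2\le b\|C_{L_0}\|_{\rm F}^2,\qquad\|C_{L'}\|^2\le\sum_{j\ge1}b\max_{\omega\in L_j}\|c_\omega\|^2\le\frac br\|C_L\|_{\rm F}^2.$$
The first claim of Lemma 6, with nothing projected out, and the bound $\rho\le\sqrt r/8$ give
$$\|\Phi_{L'}C_{L'}\|_{\rm F}^2\le\|C_{L'}\|_{\rm F}^2+\rho\|C_{L'}\|\|C_{L'}\|_{\rm F}\le\|C_{L'}\|_{\rm F}^2+\frac b8\|C_L\|_{\rm F}^2.$$
Hence $\|\Phi_LC_L\|_{\rm F}^2\le\frac94b\|C_L\|_{\rm F}^2\le144\kappa\eta^2/\varepsilon$. Adding $E$ completes the proof. □

**Lemma 9** *Let $h\ge|H|$, and let $U$ be spanned by the atoms in $J$ and the leading $h$ left singular vectors of $R_t$. Suppose that $J'\supset J$ satisfies $\|Q_{J'}\varphi_\omega\|\le\beta\|Q_U\varphi_\omega\|$ for all $\omega$. Then*
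$$\sum_H\|Q_{J'}\varphi_\omega\|^2\|c_\omega\|^2\le\frac{4\beta^2\zeta^2}a\qquad\text{and}\qquad\|Q_{J'}S\|_{\rm F}\le(1+2\beta\sqrt\kappa)\,\zeta.$$

**Proof.** By Lemma 8, $R_t$ lies within $\zeta$ of $Q_J\Phi_HC_H$, which has rank at most $h$. The Eckart–Young theorem gives $\|Q_US\|_{\rm F}\le\zeta$, and so $\|Q_U\Phi_HC_H\|_{\rm F}\le2\zeta$.

The left inequality in (6), with $v_\omega=Q_U\varphi_\omega$, now proves the first claim. The right inequality, with $v_\omega=Q_{J'}\varphi_\omega$, gives $\|Q_{J'}\Phi_HC_H\|_{\rm F}\le2\beta\sqrt\kappa\,\zeta$. The rest of $Q_{J'}S$ has norm at most $\zeta$. □

**Proof of Theorem 1.** The choice $k=\lfloor r/4\rfloor+1$ satisfies (5) with $\kappa=\kappa_r(C)$. Every candidate has at most $m$ atoms. At the iteration supplied by Theorem 7, we have $|H|\le|\Lambda\setminus J_t|\le p-t$. Thus Lemma 9 applies to $J_t'$, with
$$\beta\le\frac{2(m+1)}{m+1-p}\le\frac{4(1+\varepsilon)}\varepsilon\le\frac8\varepsilon.$$
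The error of this candidate is at most $(17\sqrt\kappa/\varepsilon)\,\zeta=221\,\kappa\,\varepsilon^{-3/2}\eta$. □

**Proof of Theorem 2.** Set
$$M=\frac{117\kappa}{\sqrt\varepsilon},\quad\theta=\frac{\varepsilon^2}{64M^2},\quad k=\lfloor\theta r\rfloor+1,\quad h=4k-4,\quad q=\Big\lfloor\frac{\varepsilon T}4\Big\rfloor.$$
With $c=1/(48\cdot117^3)$, the hypothesis gives $\rho\le\varepsilon\sqrt k/(2M^2)$. In particular, (5) holds. We replace Step 3 with three operations.

- (i) Let $U$ be spanned by the atoms in $J_t$ and the leading $h$ left singular vectors of $R_t$. Apply Lemma 5 with $n=2h$ to obtain $J'$. Split $Q_{J'}S$ as $X+Y$, where $X=Q_{J'}S\,\Pi$ and $\Pi$ projects onto the leading $k-1$ right singular vectors of $Q_{J'}S$.
- (ii) Let $I_1$ contain the $p-t$ indices outside $J'$ with the largest values of $\|Y^*\varphi_\omega\|$, or all of them if there are fewer.
- (iii) Normalize the nonzero vectors $Q_{J'}\varphi_\omega$ to unit vectors $u_\omega$. Starting from $X_0=X$, repeat the following $q$ times: choose $\omega$ to maximize $\|X_i^*u_\omega\|$, and let $X_{i+1}$ be the component of $X$ orthogonal to all the chosen vectors. Call the set of chosen indices $I_2$.

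The candidate is $J'\cup I_1\cup I_2$. Since $2h\le8\theta T\le\varepsilon T/4$, its size is at most $p+2h+q\le(1+\varepsilon)T$.

Consider the iteration supplied by Theorem 7. Lemma 8 and Lemma 9, with $\beta=4$, give
$$\|Q_{J'}S\|_{\rm F}\le M\eta,\qquad b\sum_\Lambda\|Q_{J'}\varphi_\omega\|^2\|c_\omega\|^2\le\frac{64\cdot170\,\kappa^2\eta^2}{\varepsilon}\le M^2\eta^2.\tag7$$

We treat $Y$ first. We have $\|Y\|_{\rm F}\le M\eta$ and $\|Y\|\le M\eta/\sqrt k$, so the right side of (1) is at most $\varepsilon\eta^2/2$. Because $|\Lambda\setminus J'|\le p-t$, the sum of $\|Y^*\varphi_\omega\|^2$ over $I_1$ is at least the sum over $\Lambda\setminus J'$. Applying (1) to both sets yields
$$\|Q_{J'\cup I_1}Y\|_{\rm F}^2\le\|Q_{J'\cup\Lambda}Y\|_{\rm F}^2+\varepsilon\eta^2\le\|E(\mathrm{Id}-\Pi)\|_{\rm F}^2+\varepsilon\eta^2.\tag8$$

We turn to $X$, which vanishes if $k=1$. If $k\ge2$, then $\theta T\ge1$, and so $q\ge\varepsilon T/8$. Put $\ell=\sum_\Lambda\|Q_{J'}\varphi_\omega\|\,\|c_\omega\Pi\|$. On any block of at most $r$ rows, the sum of $\|c_\omega\Pi\|^2/\|c_\omega\|^2$ is at most $b(k-1)$. Cauchy–Schwarz and (7) therefore give
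$$\ell^2\le M^2\eta^2(k-1)\lceil T/r\rceil\le2\theta TM^2\eta^2.$$

We now follow the greedy estimate of [18]. Let $g_i=\max_\omega\|X_i^*u_\omega\|$ and $e_i=\|X_i\|_{\rm F}^2-\|E\Pi\|_{\rm F}^2$. Expanding $X$ over $\Lambda$ shows that
$$\|X_i\|_{\rm F}^2=\langle X_i,X\rangle\le\ell g_i+\|X_i\|_{\rm F}\|E\Pi\|_{\rm F},$$
whence $e_i\le2\ell g_i$. Also $e_{i+1}\le e_i-g_i^2$. As long as $e_{i+1}>0$, it follows that $1/e_{i+1}\ge1/e_i+1/(4\ell^2)$. Thus $e_q\le4\ell^2/q\le\varepsilon\eta^2$, that is,
$$\|Q_{J'\cup I_2}X\|_{\rm F}^2\le\|E\Pi\|_{\rm F}^2+\varepsilon\eta^2.\tag9$$

The matrices $X$ and $Y$ have orthogonal row spaces. Adding (8) and (9) bounds the squared error of the candidate by $(1+2\varepsilon)\eta^2\le(1+\varepsilon)^2\eta^2$. □

**Corollary 10** *Suppose that $S=\Phi C$, where $C$ has at most $T$ nonzero rows and $\kappa_r(C)<\infty$. If $\mu T\le\sqrt r/48$ and every set of at most $3T$ atoms is independent, then Algorithm 4 with $\varepsilon=1$ recovers $C$.*

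Indeed, the output is an exact representation with at most $2T$ atoms, so its coefficients must agree with $C$. For example, take the spikes and sines dictionary of [1] with $d$ prime. Any $d$ of its atoms are independent [19]. Thus every coefficient matrix whose nonzero rows are in general position is recovered when $T\le\min\{\sqrt{Kd}/48,\ d/3\}$.

For noiseless rational data, singular value decompositions are unnecessary. Let $W_t$ be the projector onto the range of $R_t$, and stop as soon as $\operatorname{rank}R_t<k$. The proofs of Theorem 7 and Lemma 8 apply with $\eta=0$. They show that $\Lambda\setminus J_t$ indexes at most $r$ rows, which are independent. Hence $\Phi_{J_t}$ and $S$ together span the range of $\Phi_{J_t\cup\Lambda}$, and we output a basis of atoms for that space. The durations of the credit increases solve a triangular system whose entries are scores, so all numbers have polynomial length. The noiseless guarantee therefore holds in the Turing model used in Theorem 3.

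## 4. HARD INSTANCES

We prove Theorem 3 by reduction from gap exact cover. The input is a family of subsets of a finite universe and an integer $q$. One must distinguish two cases:

- Some $q$ of the sets partition the universe.
- No $2gq$ of the sets cover it.

This problem is NP-hard for every fixed $g$ [20]. Under the Exponential Time Hypothesis, it has no algorithm whose running time is a computable function of $q$ times a polynomial in the input length [21, Prop. 1.5].

Encoding a cover as a sparse solution of linear equations is standard [20]. We replace each set by a block of incoherent atoms that can be used only in bulk. Atoms are specified by rational vectors; normalizing them changes neither their spans nor $\kappa_r$.

**The construction.** Let $\chi_i$ be the indicator vector of the $i$-th set. We will choose integers $K\le n$ and put $T=2nq$. To each set we attach a $2n\times K$ matrix
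$$Z_i=Z_i^0+\tau V_i.$$
The integer matrices $Z_i^0$ are specified below. The $V_i$ are consecutive blocks of the Vandermonde matrix with rows $(1,x,\dots,x^{K-1})$, $x=1,2,\dots$.

Stack all the $Z_i$. Each $K\times K$ minor is an integer polynomial in $\tau$, with nonzero leading coefficient and with coefficients of polynomial length. Thus we can take $\tau>0$ exponentially small, with polynomially many bits, so that any $K$ rows of the stack are independent.

Let $\Gamma_i$ be a $2n\times2n$ matrix whose kernel is the range of $Z_i$. On coefficient vectors $z=(z_i)$, with $z_i\in\mathbb C^{2n}$, define
$$\Phi z=\Big((\Gamma_iz_i)_i,\ \ \tau\sum_i\chi_i\otimes Z_i^+z_i\Big).$$
The $j$-th signal is $(0,\ \tau\mathbf 1\otimes\mathbf e_j)$, where $\mathbf e_j$ is the $j$-th coordinate vector of $\mathbb C^K$.

Suppose that $q$ sets partition the universe. Let $C$ have the block $Z_i$ for each of those sets and zeros elsewhere. Then $S=\Phi C$, the matrix $C$ has $T$ nonzero rows, and any $K$ of them are independent.

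Conversely, let $z$ represent the first signal. Then $z_i=Z_ix_i$ for some vectors $x_i$ with $\sum_i\chi_i\otimes x_i=\mathbf 1\otimes\mathbf e_1$. The sets with $x_i\ne0$ must cover the universe. For each of them, $z_i$ has at least $2n-K+1>n$ nonzero entries. A representation with at most $gT$ atoms therefore yields a cover by fewer than $2gq$ sets.

It follows that an algorithm for the task in Theorem 3 decides the gap problem: we run it for its allotted time and check its output. It remains to control the coherence. At $\tau=0$, different blocks are orthogonal. In both constructions below, the matrices whose pseudoinverses occur have smallest singular value at least one at $\tau=0$. We may therefore take $\tau$ small enough, still with polynomially many bits, that $\mu$ exceeds its value at $\tau=0$ by at most $1/n$.

**Proof of Theorem 3(a).** Let $n$ be a power of four, and let $K=r$ be the largest power of four not exceeding $T^\alpha$. Choose $n$, as a computable function of $q$, so large that $r\le n$ and $f(T)\ge4q$.

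The upper half of $Z_i^0$ is a stack of $n/K$ copies of $\sqrt K\,\mathrm{Id}$. The lower half is a stack of $n/K$ copies of a $K\times K$ Hadamard matrix. This imitates the Dirac comb relations between spikes and sines. Writing $Z'$ and $Z''$ for the two halves of $Z_i$, put
$$\Gamma_i=\begin{pmatrix}\mathrm{Id}&-Z'(Z'')^+\\0&\mathrm{Id}-Z''(Z'')^+\end{pmatrix}.$$
The kernel of this matrix is the range of $Z_i$.

At $\tau=0$, we have $(Z')^*Z'=(Z'')^*Z''=n\,\mathrm{Id}$. Hence the first $n$ columns of $\Gamma_i$ are orthonormal, and so are the last $n$. The inner products between the two groups are the entries of $-Z'(Z'')^*/n$, which have magnitude $\sqrt r/n$. After the perturbation,
$$\mu T\le\frac{2\sqrt r}n\cdot2nq\le f(T)\sqrt r.$$
The construction takes time bounded by a computable function of $q$ times a polynomial in the input length. A polynomial-time algorithm for these instances would contradict [21]. □

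**Proof of Theorem 3(b).** Let $n$ be a sufficiently large fixed power of the input length. Put $r=\lfloor T^\alpha\rfloor$ and $K=\lceil C_0r\log T\rceil$, where $C_0$ is a large absolute constant. Then $K=o(n)$. Fill the matrices $Z_i^0$ with independent random signs, and put $\Gamma_i=\mathrm{Id}-Z_iZ_i^+$.

We use two standard facts [22, Thms. 5.39 and 5.65].

- The column Gram matrix of a $(2n-1)\times K$ random sign matrix dominates $n\,\mathrm{Id}$, except with probability $e^{-\Omega(n)}$.
- With probability $1-o(1)$, all Gram matrices of at most $r$ normalized rows of a $T\times K$ random sign matrix have their eigenvalues in $[0.8,1.2]$.

Apply the second fact to the blocks of one fixed exact cover. It gives $\kappa_r(C)\le2$ after the perturbation.

To bound the coherence, set $\tau=0$ and fix a block. Let $z_x^*$ be the rows of $Z_i$, and put $G_x=\sum_{y\ne x}z_yz_y^*$. By the first fact, with probability $1-o(1)$ we have $G_x\succeq n\,\mathrm{Id}$ for all rows in all blocks. For $y\ne x$, the vector $G_x^{-1}z_y$ is independent of $z_x$, and its norm is at most $\sqrt K/n$ when $G_x\succeq n\,\mathrm{Id}$. The Sherman–Morrison formula and Hoeffding's inequality give
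$$|(Z_iZ_i^+)_{xy}|\le|z_x^*G_x^{-1}z_y|\le\sqrt{8K\log n}\,/\,n,$$
except with additional probability $2n^{-4}$. There are at most $4n^3$ triples $(i,x,y)$, so all these bounds hold with probability $1-o(1)$.

The diagonal entries of $Z_iZ_i^+$ are at most $K/n\le1/2$, and $\Gamma_i$ is its own Gram matrix. Hence
$$\mu T=O(q\sqrt r\log T)\le T^\gamma\sqrt r$$
for all sufficiently long inputs. A polynomial-time algorithm for these instances would decide an NP-hard problem with one-sided error, so $\mathrm{NP}=\mathrm{RP}$. □
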